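\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}

\title{Sharp H\"older exponents for the controls in a class of parabolic optimal control problems with fixed spatial profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper deals with a semilinear parabolic equation steered by time-dependent controls with fixed, disjointly supported spatial profiles. Dom\'inguez Corella, Jork and Veliov obtained Lipschitz stability of the optimal states from joint coercivity of the first and second variations with respect to the linearized state. We determine what this condition yields for the controls when the perturbations of the objective have one more time derivative. Let $\gamma$ be the coercivity constant and $-\mu<0$ a lower bound for the generalized Legendre--Clebsch coefficients. Examples with the heat equation show that no $L^1$ H\"older exponent above $(2\gamma+2\mu)/(2\gamma+3\mu)$ can be guaranteed for solutions of the optimality system, and none above $(2\gamma+3\mu)/(2\gamma+4\mu)$ for minimizers over a fixed neighborhood. For $\mu=0$ a logarithm is lost. We prove matching upper estimates for any arrangement of bang and singular arcs, provided that the profiles and the initial state lie in the domain of the elliptic operator, certain derivatives of the data are Lipschitz in time, and the coefficient of the control in the objective does not depend on the state. The best exponents valid in this whole class are $2/3$ and $3/4$, respectively.
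\end{abstract}

\section{Introduction}

Fix $T>0$ and a bounded Lipschitz domain $\Omega\subset\R^n$, $n\le3$, and put $Q:=\Omega\times(0,T)$, $\Sigma:=\partial\Omega\times(0,T)$. We consider the problem
\begin{equation}\label{P}
\mathrm{(P)}\qquad \min_{u\in\U}\Big\{J(u):=\int_Q\big[L_0(x,t,y(x,t))+\langle L_1(x,t),u(t)\rangle\big]\dd x\dd t\Big\},
\end{equation}
subject to
\begin{equation}\label{state}
y_t+\A y+f(x,t,y)=\langle g(x),u(t)\rangle\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0 .
\end{equation}
The operator $\A$ is elliptic, the components of $g=(g_1,\dots,g_m)$ have pairwise disjoint supports, and
\[
\U:=\{u\in L^\infty(0,T)^m:\ u_{a,j}\le u_j\le u_{b,j}\ \text{a.e.},\ j=1,\dots,m\}
\]
with bounded measurable functions $u_{a,j}<u_{b,j}$.

Dom\'inguez Corella, Jork and Veliov \cite{DJV} study strong metric subregularity of the optimality system of this problem under a hierarchy of conditions, which continue those in \cite{CDJ,DJVb}. The weakest one, called $(B_2)$, requires that
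\begin{equation}\label{B2}
J'(\bar u)(u-\bar u)+J''(\bar u)(u-\bar u)^2\ge\gamma\|z_{u-\bar u}\|^2_{L^2(Q)}
\end{equation}
for all $u\in\U$ close to $\bar u$ in $L^1$, where $z_{u-\bar u}$ is the linearized state. It admits singular arcs and infinitely many switches. Because of the first order term it also admits negative curvature. The stronger conditions in \cite[Section 5.2]{DJV} give Lipschitz estimates for the controls in $L^1$, whereas under $(B_2)$ only the state and the adjoint state are estimated. We ask how much of the control estimate can be recovered.

In the perturbation norms of \cite{DJV} nothing can be recovered in general (Remark \ref{Rrough}). We therefore give the perturbations of the objective one more time derivative. The answer then depends on the generalized Legendre--Clebsch coefficients $R_j(t)$, defined in \eqref{Rj}. For perturbations of size $\delta$, the worst-case order of $\|u-\bar u\|_{L^1}$ is as follows.

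\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & solutions of the optimality system & minimizers over a fixed ball\\ \hline
$R_j\ge0$ & $\delta\log(1/\delta)$ & $\delta\log(1/\delta)$\\
$R_j\ge-\mu$, $\mu>0$ & $\delta^{(2\gamma+2\mu)/(2\gamma+3\mu)}$ & $\delta^{(2\gamma+3\mu)/(2\gamma+4\mu)}$
\end{tabular}
\end{center}

The lower estimates (Theorem \ref{Tlow}) are attained, along sequences $\delta\to0$, by linear-quadratic problems for the heat equation with one control and one fixed perturbation direction that is smooth in time. The upper estimates (Theorem \ref{Tup}) are local and assume nothing about the structure of $\bar u$. They do need more regularity of the data than \cite{DJV} (Assumption \ref{A2}); in particular, they do not cover discontinuous profiles. As in \eqref{P}, $L_1$ is independent of $y$ throughout. Thus the size of the constant in \eqref{B2} enters the exponent. Moreover, for $\mu>0$ the optimal rate for minimizers cannot be deduced from subregularity of the optimality system.

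The H\"older estimates for controls that we know from the literature, e.g.\ \cite{DV,PSV,QW}, concern bang-bang controls, and their exponents come from an assumed growth of the switching function or of the objective in $L^1$. Dom\'inguez Corella and Wachsmuth \cite{DW} prove that, at a strict local minimizer, the bang-bang property is necessary for $L^1$-stability under all bounded linear perturbations. The closest earlier result with singular arcs is due to Felgenhauer \cite{F}, who proves $L^1$-Lipschitz stability for ODE problems with a scalar control of bang-singular-bang structure. We are not aware of earlier results in which the exponent depends on the curvature.

Several classical ideas enter the proofs. We use Goh's transformation \cite{Goh}, which was applied to parabolic problems in \cite{ABK}, and truncation at levels as in \cite{St}. It produces an integrability exponent that depends on a ratio of constants, a phenomenon familiar from \cite{Mey}. Sorting the components of level sets by size is the idea of granulometry \cite{Mat}, and the comparison arguments in the examples are those of submodular minimization \cite{Top}. For $R_j>0$ the proof gives a Lipschitz estimate. That case is an analogue of the $L^1$-estimate of Brezis and Strauss \cite{BS} and is included for completeness.

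Sections \ref{Snot} and \ref{Spert} collect the assumptions and describe the perturbed problem. The examples are constructed in Section \ref{Slow}. Section \ref{Sup} reduces the upper estimates to a statement about functions of one variable, which is proved in the Appendix.

\section{Notations, assumptions, and auxiliary facts}\label{Snot}

We write $\|\cdot\|_q$ for the norm of $L^q(Q)$ or $L^q(0,T)^m$, $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$, and $\HH:=H^1(0,T;L^2(\Omega))$. The measure and the characteristic function of a set $E$ are $|E|$ and $\chi_E$, and $a_+:=\max\{a,0\}$. Subscripts $y$ denote derivatives, and the arguments $(x,t)$ are usually omitted. Constants $C$ may change from line to line but never depend on the control or on the perturbation.

The first assumption is the setting of \cite{DJV}.

\begin{Assumption}\label{A1}
The operator $\A=-\sum_{i,j}\partial_{x_j}(a_{ij}(x)\partial_{x_i})$ is uniformly elliptic with bounded coefficients; $y_0,g_j\in L^\infty(\Omega)$ and $L_1\in L^1(Q)^m$. For some $r>\max\{2,1+n/2\}$ and all $y\in\R$ we have $f(\cdot,\cdot,y)\in L^r(Q)$ and $L_0(\cdot,\cdot,y)\in L^1(Q)$. The first two $y$-derivatives of $f$ and $L_0$ are bounded and Lipschitz in $y$ on bounded sets, uniformly in $(x,t)$, and $f_y\ge0$.
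\end{Assumption}

\begin{Assumption}\label{A2}
The functions $y_0,g_1,\dots,g_m$ belong to $\{w\in H_0^1(\Omega):\A w\in L^2(\Omega)\}$. The profiles are nonzero, and the controls are scaled so that $\|g_j\|_{L^2(\Omega)}=1$. The functions $f_y$, $f_{yy}$, $L_{0,yy}$ are Lipschitz in $t$, uniformly in $x$ and in $y$ from bounded sets.
\end{Assumption}

No regularity in time is required of $L_{0,y}$, $L_1$, $u_a$ or $u_b$.

\begin{Lemma}\label{Llin}
Let $0\le c\in L^\infty(Q)$, $h\in L^2(Q)$, and let $z$ solve $z_t+\A z+cz=h$ with zero initial and boundary data. Then, for $q>\max\{2,1+n/2\}$,
\[
\|z(t)\|_{L^2(\Omega)}\le\int_0^t\|h(s)\|_{L^2(\Omega)}\dd s,\qquad \|z\|_{\HH}\le C\|h\|_2,\qquad \|z\|_\infty\le C_q\|h\|_q .
\]
The constants depend on $c$ only through a bound for $\|c\|_\infty$. The corresponding estimates hold for the backward equation with $\A^*$.
\end{Lemma}

The first inequality is the energy estimate. The second is maximal regularity for analytic semigroups in Hilbert spaces \cite{dS}, applied with the right-hand side $h-cz$. For the third see \cite[Theorem 1]{DJVb}.

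\begin{Lemma}\label{LGoh}
In Lemma \ref{Llin} let $h=\langle g,v\rangle$ with $v\in L^\infty(0,T)^m$, and put $V(t):=\int_0^tv\dd s$. Then $\|V\|_2\le C\|z\|_2$, and for every $b\in L^\infty(Q)$
\[
\Big|\int_Qbz^2\dd x\dd t-\sum_{j=1}^m\int_0^T(b,g_j^2)V_j^2\dd t\Big|\le C\|b\|_\infty\|V\|_1^2 .
\]
\end{Lemma}

\begin{proof}
The function $z-\langle g,V\rangle$ solves the same equation with right-hand side $-\langle\A g+cg,V\rangle$. Hence its $L^2(\Omega)$-norm at time $t$ is at most $C\int_0^t|V|\dd s$. The supports being disjoint, $\langle g,V\rangle^2=\sum_jg_j^2V_j^2$, and the second claim follows by expanding $z^2$. We also get $|V(t)|\le\|z(t)\|_{L^2(\Omega)}+C\int_0^t|V|\dd s$, so Gronwall's inequality gives the first claim.
\end{proof}

\section{The perturbed problem and the coercivity condition}\label{Spert}

Fix $C_{pe}>0$. Let $\Gamma$ consist of all $\zeta=(\xi,\eta,\rho)$ such that $\|\xi\|_r,\|\eta\|_r\le C_{pe}$, $\rho(T)=0$, and
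\[
\|\zeta\|:=\|\xi\|_2+\|\eta\|_2+\sum_{j=1}^m\|(\eta,g_j)\|_{W^{1,1}(0,T)}+\|\rho\|_{W^{2,1}(0,T)^m}<\infty .
\]
With the Hamiltonian $H:=L_0(y)+\langle L_1,u\rangle+p(\langle g,u\rangle-f(y))$, the perturbed optimality system is
\begin{align}
&y_t+\A y+f(y)=\langle g,u\rangle+\xi,\qquad y(\cdot,0)=y_0,\label{S1}\\
&-p_t+\A^*p=H_y(y,p)+\eta,\qquad p(\cdot,T)=0,\label{S2}\\
&u\in\U,\qquad\int_0^T\Big\langle\int_\Omega(L_1+pg)\dd x-\rho,\ u'-u\Big\rangle\dd t\ge0\quad\forall u'\in\U,\label{S3}
\end{align}
with $y=p=0$ on $\Sigma$. These are the first order conditions for
\[
J_\zeta(u):=\int_Q\big[L_0(y)+\langle L_1,u\rangle+\eta y\big]\dd x\dd t-\int_0^T\langle\rho,u\rangle\dd t,
\]
where $y$ solves \eqref{S1}. The integral in \eqref{S3} is $J_\zeta'(u)(u'-u)$. Moreover, $J_\zeta''(u)v^2=\int_QH_{yy}(y,p)z^2\dd x\dd t$, where $z$ is as in Lemma \ref{LGoh} with $c=f_y(y)$; cf.\ \cite[Section 3]{DJV}.

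Let $(\bar y,\bar p,\bar u)$ solve \eqref{S1}--\eqref{S3} with $\zeta=0$. We denote by $z_v$ the linearized state for $c=f_y(\bar y)$, and set $\bar\sigma:=\int_\Omega(L_1+\bar pg)\dd x$ and $\bar b:=H_{yy}(\bar y,\bar p)$.

\begin{Assumption}[condition $(B_2)$ of \cite{DJV}]\label{A3}
There are $\gamma,\alpha_0>0$ such that \eqref{B2} holds for all $u\in\U$ with $\|u-\bar u\|_1<\alpha_0$.
\end{Assumption}

The solutions of \eqref{S1}--\eqref{S2} are bounded in $L^\infty(Q)\cap\HH$, uniformly in $u\in\U$ and $\zeta\in\Gamma$. This follows from \cite[Theorem 1]{DJV} and from Lemma \ref{Llin} applied to $y-y_0$ and $p$. By Assumption \ref{A2} and the characterization of $\HH$ by difference quotients,
\begin{equation}\label{coef}
f_y(y),\quad\bar b,\quad b:=\int_0^1H_{yy}(\bar y+s(y-\bar y),\bar p)\dd s\quad\text{ are uniformly bounded in }L^\infty(Q)\cap\HH .
\end{equation}
In particular, the generalized Legendre--Clebsch coefficients
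\begin{equation}\label{Rj}
R_j(t):=\int_\Omega H_{yy}(x,t,\bar y,\bar p)\,g_j(x)^2\dd x,\qquad j=1,\dots,m,
\end{equation}
belong to $H^1(0,T)$.

\begin{Lemma}\label{Lapr}
Let $u\in\U$, $\zeta\in\Gamma$, and let $y,p$ solve \eqref{S1}--\eqref{S2}. Put
\[
v:=u-\bar u,\quad V(t):=\int_0^tv\dd s,\quad Y:=y-\bar y,\quad P:=p-\bar p,\quad Z:=Y-\langle g,V\rangle .
\]
Then $\|Y\|_2+\|Z\|_\HH+\|P\|_\HH\le C(\|V\|_2+\|\zeta\|)$ and
\begin{equation}\label{unif}
\|Y\|_{C([0,T];L^2(\Omega))}+\|P\|_{C([0,T];L^2(\Omega))}\le C(\|v\|_1+\|\zeta\|).
\end{equation}
\end{Lemma}

\begin{proof}
With $c:=\int_0^1f_y(\bar y+sY)\dd s$ we have
\begin{equation}\label{ZP}
Z_t+\A Z+cZ=\xi-\langle\A g+cg,V\rangle,\qquad -P_t+\A^*P+f_y(y)P=bY+\eta .
\end{equation}
Apply Lemma \ref{Llin} to $Z$ and then to $P$. For \eqref{unif} use $\|V\|_\infty\le\|v\|_1$.
\end{proof}

For $\gamma>0$, $\mu\ge0$, $\iota\in\{0,1\}$ and $\delta\in(0,1]$ we define
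\begin{equation}\label{omega}
\theta_\iota:=\frac{2\gamma+(2+\iota)\mu}{2\gamma+(3+\iota)\mu},\qquad
\omega_\iota(\delta):=\begin{cases}\delta^{\theta_\iota}&\text{if }\mu>0,\\ \delta\log(e/\delta)&\text{if }\mu=0,\end{cases}
\end{equation}
and $\omega_\iota(0):=0$. The index $\iota=0$ will refer to solutions of the optimality system, and $\iota=1$ to minimizers over a fixed set.

\section{Lower estimates}\label{Slow}

\begin{Theorem}\label{Tlow}
Let $\Omega$, $\gamma>0$, $\mu\ge0$ and $\iota\in\{0,1\}$ be given. There exist $T>0$ and a problem {\rm(P)} satisfying Assumptions \ref{A1} and \ref{A2}, with $m=1$, $\A=-\Delta$, $f=0$, $y_0=0$, $L_1=0$ and $L_0$ at most quadratic in $y$, that has the following properties.
\begin{enumerate}
\item The control $\bar u=0$ is the unique global minimizer, \eqref{B2} holds for all $u\in\U$, and $R_1\equiv-\mu$.
\item There are a bounded function $\eta_0$, smooth in $t$, numbers $c_1>0$ and $\varepsilon_\nu\downarrow0$, and $L^1$-local minimizers $u_\nu$ of $J_{(0,\varepsilon_\nu\eta_0,0)}$ with states $y_\nu$, such that $u_\nu\to\bar u$ in $L^1$ and
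\[
\|u_\nu-\bar u\|_1\ \ge\ \|y_\nu(T)-\bar y(T)\|_{L^2(\Omega)}\ \ge\ c_1\,\omega_\iota(\varepsilon_\nu).
\]
If $\iota=1$, the controls $u_\nu$ are global minimizers.
\end{enumerate}
\end{Theorem}

The switching function of the example has a sequence of zeros, and next to them it has plateaus of widths $h_1\gg h_2\gg\dots$. The plateaus are just high enough for \eqref{B2}. A perturbation of order $h_\nu$, helped by the negative curvature if $\mu>0$, switches the control on all plateaus of width $h_\nu$ at once.

\subsection{Reduction to an integrator}\label{Sred}

Let $g$ be a normalized Dirichlet eigenfunction of $-\Delta$ with eigenvalue $\lambda$. Put $\beta(t):=e^{\lambda(T-t)}$ and $s(t):=\int_t^T\beta^2$, and choose $T$ so that $s(0)=1$. For a Lipschitz function $\sigma$ on $[0,1]$ with $\sigma(0)=0$ we take
\[
u_a:=0,\qquad u_b:=\beta^3,\qquad L_0:=-\frac\mu2y^2+\beta(t)\sigma'(s(t))g(x)y,\qquad\eta_0:=-\beta(t)g(x).
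\]
Assumptions \ref{A1} and \ref{A2} hold, and $R_1\equiv-\mu$. Write $u(t)=\beta(t)^3v(s(t))$, so that $0\le v\le1$. The state is $y=\beta(t)X(s(t))g(x)$, where $X(s):=\int_s^1v$. With $(Kv)(s):=\int_0^1\min\{s,s'\}v(s')\dd s'$ we have
\[
\|y\|_2^2=\int_0^1X^2=\int_0^1vKv,\qquad\|u\|_1\ge\int_0^1v=\|y(T)\|_{L^2(\Omega)} .
\]
Integration by parts gives
\begin{equation}\label{jeps}
J_{(0,\varepsilon\eta_0,0)}(u)=j_\varepsilon(v):=\int_0^1(\sigma(s)-\varepsilon s)v(s)\dd s-\frac\mu2\int_0^1vKv .
\end{equation}
Hence the first claim of the theorem follows from the inequality
\begin{equation}\label{model}
\int_0^1\sigma v\ge(\gamma+\mu)\int_0^1vKv\qquad\text{whenever }0\le v\le1 .
\end{equation}

\subsection{The switching function}

If $\mu>0$, put $s_i:=i^{-\tau}$ with $\tau:=2+\iota+2\gamma/\mu$. If $\mu=0$, put $s_i:=2^{1-i}$. In both cases, for $i\ge1$,
\begin{equation}\label{si}
S:=\sum_{i,l}s_{\max\{i,l\}}<\infty,\qquad s_i-s_{i+1}\ge\frac{s_i}{2i},\qquad\big(2\gamma+(1+\iota)\mu\big)\sum_{l\ge i}s_l\le(\mu i+C_1)s_i .
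\end{equation}
For $\mu>0$ the last inequality follows from $\sum_{l\ge i}s_l\le s_i+is_i/(\tau-1)$ and $\mu(\tau-1)=2\gamma+(1+\iota)\mu$. It is this inequality that dictates $\tau$.

Choose integers $N_1<N_2<\dots$ growing so fast that the numbers $h_\nu:=s_{N_\nu}/(2N_\nu)$ satisfy
\begin{equation}\label{sep}
\sum_{\nu'>\nu}N_{\nu'}h_{\nu'}\le h_\nu .
\end{equation}
For $i\le N_\nu$ define
\[
E_{i\nu}:=(s_i-h_\nu,s_i]\subset(s_{i+1},s_i],\qquad b_{i\nu}:=\sum_{l=i}^{N_\nu}s_l,\qquad a_{i\nu}:=2(\gamma+\mu)h_\nu(b_{i\nu}+2s_i).
\]
With $\Lambda:=8(\gamma+\mu)S$, put $\sigma(0):=0$ and
\begin{equation}\label{sigma}
\sigma(s):=\min\Big\{\Lambda(s-s_{i+1}),\ \inf_{\nu:\,N_\nu\ge i}\big[a_{i\nu}+\Lambda(s_i-h_\nu-s)_+\big]\Big\},\qquad s\in[s_{i+1},s_i].
\end{equation}
Since $a_{i\nu}\to0$ as $\nu\to\infty$, the function $\sigma$ vanishes at all $s_i$. It is nonnegative and $\Lambda$-Lipschitz, and $\sigma\le a_{i\nu}$ on $E_{i\nu}$.

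\begin{Lemma}\label{Lmodel}
The function \eqref{sigma} satisfies \eqref{model}.
\end{Lemma}

\begin{proof}
The points $s_i-h_\nu$ divide $[s_{i+1},s_i]$ into intervals on each of which $\sigma$ is the minimum of finitely many constants $a_{i\nu}$ and of two affine functions with slopes $\pm\Lambda$. Thus, up to a null set, $[s_{i+1},s_i]$ is the disjoint union of a set $D_i$ on which $|\sigma'|=\Lambda$ and of sets $P_{i\nu}\subset E_{i\nu}$ on which $\sigma=a_{i\nu}$. Put
\[
M_{i\nu}:=\int_{P_{i\nu}}v\le h_\nu,\qquad M_i:=\sum_\nu M_{i\nu},\qquad\tilde M_i:=\int_{D_i}v .
\]
All sums below are restricted to $i\le N_\nu$.

On $[s_{i+1},s_i]$ the function $\sigma$ is first increasing and then nonincreasing. Therefore $|D_i\cap\{\sigma\le a\}|\le2a/\Lambda$, and $\int_{D_i}\sigma v\ge\int_0^\infty(\tilde M_i-2a/\Lambda)_+\dd a=\Lambda\tilde M_i^2/4$. Consequently,
\begin{equation}\label{first}
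\frac1{\gamma+\mu}\int_0^1\sigma v\ge\sum_{i,\nu}2h_\nu(b_{i\nu}+2s_i)M_{i\nu}+2S\sum_i\tilde M_i^2 .
\end{equation}

On the other hand, $\int vKv\le B(M+\tilde M,M+\tilde M)$, where $B(M,\tilde M):=\sum_{i,l}s_{\max\{i,l\}}M_i\tilde M_l$. Separating equal and different scales and using \eqref{sep}, we get
\[
B(M,M)\le2\sum_{i,\nu}M_{i\nu}\Big(\sum_{l=i}^{N_\nu}s_lM_{l\nu}+s_i\sum_{\nu'>\nu}N_{\nu'}h_{\nu'}\Big)\le\sum_{i,\nu}2h_\nu(b_{i\nu}+s_i)M_{i\nu}.
\]
From $s_{\max\{i,l\}}\le\sqrt{s_is_l}$ we obtain $B(\tilde M,\tilde M)\le S\sum\tilde M_i^2$. By the Young and Cauchy--Schwarz inequalities,
\[
2B(M,\tilde M)\le\sum_is_iM_i^2+\sum_i\frac1{s_i}\Big(\sum_ls_{\max\{i,l\}}\tilde M_l\Big)^2\le\sum_is_iM_i^2+S\sum_i\tilde M_i^2 .
\]
Finally, the sets $P_{i\nu'}$, $\nu'\ge\nu$, are disjoint subsets of $E_{i\nu}$, so that $M_i^2\le2\sum_\nu h_\nu M_{i\nu}$. The three bounds add up to the right-hand side of \eqref{first}.
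\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlow}]
Only the second claim remains. Fix $\nu$ and write $N=N_\nu$, $h=h_\nu$, $E:=\bigcup_{i\le N}E_{i\nu}$. For $s\in E_{i\nu}$ we have $s\ge s_i/2$ and, since $Nh\le s_i$,
\[
K\chi_E(s)\ge h\sum_{l\le N}(s_{\max\{i,l\}}-h)\ge h\big((i-2)s_i+b_{i\nu}\big).
\]
By \eqref{si}, with $C_2:=C_1+4\gamma+6\mu$,
\[
\sigma-\mu K\chi_E+\iota\mu hb_{i\nu}\le h\big[(2\gamma+(1+\iota)\mu)b_{i\nu}-\mu is_i+(4\gamma+6\mu)s_i\big]\le C_2hs_i\quad\text{on }E_{i\nu}.
\]
Set $\varepsilon=\varepsilon_\nu:=4C_2h$. The gradient of $j_\varepsilon$ at $v$ is $\sigma-\varepsilon s-\mu Kv$, and we have shown that
\begin{equation}\label{sub}
\sigma(s)-\varepsilon s-\mu K\chi_E(s)\le-\iota\mu hb_{i\nu}-C_2hs_N,\qquad s\in E_{i\nu}.
\end{equation}
The minimizers used below exist because $j_\varepsilon$ is weakly sequentially continuous on $L^2(0,1)$.

Let $\iota=0$, and let $v$ minimize $j_\varepsilon$ on $\{\chi_E\le v\le1\}$. Take $0\le v'\le1$ with $\mu\int|v'-v|<C_2hs_N$. Every $v''\ge v'$ satisfies $Kv''\ge K\chi_E-\int|v'-v|$. By \eqref{sub}, the gradient is therefore negative on $E$ along the segment from $v'$ to $\max\{v',\chi_E\}$. Hence
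\[
j_\varepsilon(v')\ge j_\varepsilon(\max\{v',\chi_E\})\ge j_\varepsilon(v),
\]
and $v$ is an $L^1$-local minimizer on $\{0\le v\le1\}$.

Let $\iota=1$, let $v$ be a global minimizer, and put $v':=(1-v)\chi_E$, $M_i':=\int_{E_{i\nu}}v'\le h$. Then $v+v'\ge\chi_E$ and $\int v'Kv'\le2h\sum_ib_{i\nu}M_i'$. By \eqref{sub},
\[
0\le j_\varepsilon(v+v')-j_\varepsilon(v)=\int_0^1\big(\sigma-\varepsilon s-\mu K(v+v')\big)v'+\frac\mu2\int_0^1v'Kv'\le-C_2hs_N\int_0^1v' .
\]
So $v\ge\chi_E$ in this case as well.

In both cases $\int v\ge Nh$. If $\mu>0$, then $Nh=\frac12(2h)^{\tau/(\tau+1)}$ and $\tau/(\tau+1)=\theta_\iota$. If $\mu=0$, then $h=2^{-N}/N\ge4^{-N}$, so $Nh\ge h\log_4(1/h)$. This proves the lower estimate for large $\nu$.

Finally, $j_\varepsilon'(v)v\le0$ and \eqref{model} give $\gamma\int X^2\le\varepsilon\int X$. Thus $\frac12(\int v)^2\le\int sv\dd s=\int X\le\varepsilon/\gamma$, and $u_\nu\to0$ in $L^1$.
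\end{proof}

\begin{Remark}
In these examples $L_{0,y}$ is only bounded in $t$. The logarithmic loss also occurs with $L_{0,y}$ Lipschitz in $t$, and for all small $\varepsilon$. In Subsection \ref{Sred} take $\mu=0$ and $\sigma(s)=s^2\sin(\pi\log_2s)$. The optimal control $\bar v=\chi_{\{\sigma<0\}}$ chatters. On $(2^{-i},2^{1-i})$ the function $|\sigma|$ is comparable to $2^{-i}$ times the distance to the endpoints. If $M_i$ is the integral of $|v-\bar v|$ over this interval, then
\[
\int(v-\bar v)K(v-\bar v)\le2\sum_{i,l}2^{-\max\{i,l\}}M_iM_l\le C\sum_i2^{-i}M_i^2\le C\int\sigma(v-\bar v),
\]
so \eqref{B2} holds. The minimizer of $j_\varepsilon$ differs from $\bar v$ on $\{0<\sigma<\varepsilon s\}$. This set has measure at least $\varepsilon/C$ in every second interval with $2^{-i}\ge\varepsilon$, hence at least $\varepsilon\log(1/\varepsilon)/C$ in total.
\end{Remark}

\begin{Remark}\label{Rrough}
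Without regularity in time the controls need not converge at all. Keep the heat equation and the profile $g$, so that $y=x(t)g$ with $x'+\lambda x=u$. Take $|u|\le1$ and $L_0=\frac12R(t)y^2$ with $1\le R\le2$. Then $\bar u=0$ satisfies \eqref{B2} with $\gamma=1$.
\begin{enumerate}
\item Let $R\equiv1$ and $u_\nu=\alpha\cos\nu t$, $0<\alpha\le1$, with state $y_\nu$. This control is the global minimizer for $\eta_\nu=-y_\nu$. We have $\eta_\nu\to0$ in $C^{0,s}([0,T];L^\infty(\Omega))$ for every $s<1$, while $\|u_\nu\|_1\to2\alpha T/\pi$.
\item Let $R$ be continuous and approximately differentiable almost nowhere \cite{Jar}, and let $\eta=-\varepsilon g$, $\varepsilon\ne0$. The adjoint state is $q(t)g$ with $-q'+\lambda q=Rx-\varepsilon$. Almost everywhere on $\{q=0\}$ we get $R=\varepsilon/x$ with Lipschitz $x$, so this set is null. Hence every solution of the perturbed system has $|u|=1$ a.e.
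\end{enumerate}
\end{Remark}

\section{Matching upper estimates}\label{Sup}

\begin{Theorem}\label{Tup}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\mu\ge0$ be such that $R_j\ge-\mu$ on $[0,T]$ for all $j$. There exist $\alpha,\kappa>0$ such that the following is true for every $\zeta\in\Gamma$ with $\|\zeta\|\le\alpha$.
\begin{enumerate}
\item Every solution of \eqref{S1}--\eqref{S3} with $\|u-\bar u\|_1\le\alpha$ satisfies
\begin{equation}\label{main}
\|u-\bar u\|_1+\|y-\bar y\|_{C([0,T];L^2(\Omega))}\le\kappa\,\omega_0(\|\zeta\|).
\end{equation}
\item Every minimizer of $J_\zeta$ on $\{u\in\U:\|u-\bar u\|_1\le\alpha\}$ satisfies \eqref{main} with $\omega_1$ in place of $\omega_0$.
\item If all $R_j$ are positive on $[0,T]$, both estimates hold with the right-hand side $\kappa\|\zeta\|$.
\end{enumerate}
\end{Theorem}

The $R_j$ are bounded, so a suitable $\mu$ always exists. Also, $\theta_0\downarrow2/3$ and $\theta_1\downarrow3/4$ as $\mu/\gamma\to\infty$. By Theorems \ref{Tlow} and \ref{Tup}, the numbers $2/3$ and $3/4$ are therefore the largest exponents that are valid in items 1 and 2 for all problems satisfying Assumptions \ref{A1}--\ref{A3}.

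The proof applies \eqref{B2} to pieces of $u-\bar u$, which are selected by the level sets of its primitive.

\begin{Definition}
Let $V:[0,T]\to\R$ be Lipschitz with $V(0)=0$. An \emph{upper (lower) excursion} of $V$ at level $a\in\R$ is a connected component $I$ of $\{V>a\}$ (of $\{V<a\}$) with $0\notin I$. We associate with it the function $W:=(V-a)\chi_I$.
\end{Definition}

The function $W$ is Lipschitz, $W(0)=0$, and $W'=V'\chi_I$. The next proposition is proved in the Appendix.

\begin{Proposition}\label{Pscalar}
Let $\gamma,M,C_0>0$, $\mu\ge0$, and $R\in H^1(0,T)$ with $R\ge-\mu$. Let $V(0)=0$, $|V'|\le M$, and $\|V\|_2+\|k\|_{W^{1,1}(0,T)}\le\delta\le1$. Suppose that every excursion of the Lipschitz function $V$, at every level $a$, satisfies
\begin{equation}\label{E0}
\gamma\int_0^TW^2\le-\int_0^T(k+aR)W+C_0\|W\|_1^2 .
\end{equation}
Then $\|V'\|_1\le C\omega_0(\delta)$. If every excursion also satisfies
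\begin{equation}\label{E1}
\int_0^T\Big(\gamma-\frac R2\Big)W^2\le-\int_0^T(k+aR)W+C_0\|W\|_1^2,
\end{equation}
then $\|V'\|_1\le C\omega_1(\delta)$. If $\min R>0$, then \eqref{E0} implies $\|V'\|_1\le C\delta$. The constant $C$ depends only on $T,M,C_0,R,\mu,\gamma$ and is locally bounded in $\gamma>0$.
\end{Proposition}

\begin{proof}[Proof of Theorem \ref{Tup}]
We take $\alpha<\alpha_0$, use the notation of Lemma \ref{Lapr}, and put $\delta:=\|\zeta\|$ and $w_j:=(P,g_j)-\rho_j$. Then $J_\zeta'(u)$ is represented by $\bar\sigma+w$, and $w(T)=0$. Replacing $u_j$ by $\bar u_j$ on a measurable set keeps $u$ in $\U$ and does not increase $\|u-\bar u\|_1$. So in both items 1 and 2
\begin{equation}\label{sign}
(\bar\sigma_j+w_j)v_j\le0\quad\text{a.e.},\qquad j=1,\dots,m .
\end{equation}

\emph{Step 1: $\|V\|_2\le C\delta$.} This is the state estimate of \cite{DJV}; we prove it because our $\rho$ is not of the special form used there. Let $z:=z_v$. By \eqref{ZP},
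\[
\int_QP\langle g,v\rangle=\int_Q(\bar bz+e)z,\qquad e:=(b-\bar b)Y+\bar b(Y-z)-(f_y(y)-f_y(\bar y))P+\eta .
\]
Lemma \ref{Llin} gives $\|Y-z\|_2\le C(\delta+\|Y\|_\infty\|Y\|_2)$. Since $|b-\bar b|\le C|Y|$, Lemmas \ref{LGoh} and \ref{Lapr} yield $\|e\|_2\le C(\delta+\|Y\|_\infty\|z\|_2)$. From \eqref{sign} and \eqref{B2},
\[
0\ge J'(\bar u)v+J''(\bar u)v^2+\int_Qez+\int_0^T\langle\rho',V\rangle\ge(\gamma-C\|Y\|_\infty)\|z\|_2^2-C\delta\|z\|_2 .
\]
For $\max\{2,1+n/2\}<q<r$ we have $\|Y\|_\infty\le C(\|v\|_q+\|\xi\|_q)$, which by interpolation is small if $\alpha$ is small. Hence $\|z\|_2\le C\delta$, and by Lemmas \ref{LGoh} and \ref{Lapr}
\begin{equation}\label{L2}
\|V\|_2+\|Y\|_2+\|Z\|_\HH+\|P\|_\HH\le C\delta .
\end{equation}
In particular we may assume that $\delta>0$.

\emph{Step 2: an equation for $w_j$.} Test the second equation in \eqref{ZP} with $g_j$. The supports being disjoint, we obtain $-w_j'=R_jV_j+k_j$, where
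\[
k_j:=(b-\bar b,g_j^2)V_j+(bZ,g_j)-(P,\A g_j+f_y(y)g_j)+(\eta,g_j)+\rho_j' .
\]
The first term vanishes at $t=0$, and the $L^1$-norm of its derivative is at most
\[
C\big(\|b-\bar b\|_\HH\|V\|_2+\|Y\|_2\|v\|_2\big)\le C\delta .
\]
Each of the next two terms pairs a function bounded in $\HH$ with a function of $\HH$-norm at most $C\delta$, by \eqref{coef} and \eqref{L2}. Thus $\|k_j\|_{W^{1,1}}\le C\delta$.

\emph{Step 3: items 1 and 3.} Let $I$ be an excursion of $V_j$ at level $a$. Let $\tilde v$ have $j$-th component $v_j\chi_I=W'$ and all other components zero. Then \eqref{B2} applies to $\bar u+\tilde v$. Lemma \ref{LGoh}, with $\bar b-\gamma$ in place of $b$, turns it into
\[
\int_I\bar\sigma_jv_j\ge\int_0^T(\gamma-R_j)W^2-C\|W\|_1^2 .
\]
Since $W(0)=w_j(T)=0$, Step 2 gives $\int_Iw_jv_j=\int(R_jV_j+k_j)W=\int R_jW^2+\int(k_j+aR_j)W$. Adding, we find
\begin{equation}\label{key}
J_\zeta'(u)\tilde v\ge\gamma\int_0^TW^2+\int_0^T(k_j+aR_j)W-C\|W\|_1^2 .
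\end{equation}
The left-hand side is nonpositive by \eqref{sign}, so \eqref{E0} holds. Proposition \ref{Pscalar}, applied to each $V_j$ with $C\delta\le1$ in place of $\delta$, and \eqref{unif} prove \eqref{main} and item 3. This covers the minimizers of item 2 as well, and it completes item 2 if $\mu=0$.

\emph{Step 4: item 2 for $\mu>0$.} By Step 3, $\|v\|_1\le C\delta^{2/3}$. From $J_\zeta(u-\tilde v)\ge J_\zeta(u)$ and Taylor's formula we get $J_\zeta'(u)\tilde v\le\frac12J_\zeta''(\hat u)\tilde v^2$ for some $\hat u$ between $u-\tilde v$ and $u$. Let $\hat y,\hat p$ solve \eqref{S1}--\eqref{S2} for $\hat u$. As $\|\hat u-\bar u\|_1\le\|v\|_1$, estimate \eqref{unif} gives $|(H_{yy}(\hat y,\hat p),g_j^2)-R_j|\le C\delta^{2/3}$ on $[0,T]$. By Lemma \ref{LGoh},
\[
J_\zeta'(u)\tilde v\le\int_0^T\Big(\frac{R_j}2+C\delta^{2/3}\Big)W^2+C\|W\|_1^2 .
\]
Together with \eqref{key}, this shows that \eqref{E0} and \eqref{E1} hold with $\gamma-C\delta^{2/3}$ in place of $\gamma$. This number is at least $\gamma/2$ if $\alpha$ is small. Proposition \ref{Pscalar} now gives $\|v\|_1\le C\delta^{\theta_1-C\delta^{2/3}}\le C\delta^{\theta_1}$, and \eqref{unif} finishes the proof.
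\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We first bound the height of a single peak.

\begin{Lemma}\label{Lspike}
Let $c,d\ge0$, and let $S\ge0$ be a bounded measurable function on an interval of length $\ell$ such that
\[
\int(S-s)_+^2\le(d+cs)\int(S-s)_+\qquad\forall s>0 .
\]
Put $\beta:=c/(2+2c)$ and $\psi(x):=\min\{x^{-\beta},x^{-1/2}\}$. Then every measurable subset $E$ of the interval with $|E|\le h$ satisfies
\[
\|d+cS\|_{L^2(E)}\le(1+c)\,d\,h^{1/2}\psi(h/\ell).
\]
\end{Lemma}

\begin{proof}
The case $c=0$ is clear, and the case $d=0$ follows by passing to the limit. Let $c,d>0$ and $G(s):=\int(S-s)_+^2$. The Cauchy--Schwarz inequality gives $G(0)\le d^2\ell$, and the assumption reads $G'(s)\le-2G(s)/(d+cs)$. Thus $G(s)\le d^2\ell\lambda^{-2/c}$ with $\lambda:=1+cs/d$. Since $d+cS\le d\lambda+c(S-s)_+$,
\[
\|d+cS\|_{L^2(E)}\le d\lambda|E|^{1/2}+cd\,\ell^{1/2}\lambda^{-1/c}\qquad\forall\lambda\ge1 .
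\]
Take $\lambda=(\ell/h)^\beta$ if $h\le\ell$, and $\lambda=1$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pscalar}]
The assumptions are invariant under $(V,k)\mapsto(-V,-k)$, so it suffices to estimate the variation of $V_+$. By the coarea formula it is at most $2\int_0^\infty N(a)\dd a$, where $N(a)$ is the number of upper excursions at level $a$.

Put $\phi(t,a):=-k(t)-aR(t)$. Fix $\ell_0=T/n_0$, $n_0\in\mathbb N$, so small that $2C_0\ell_0\le\gamma/4$ and that $R$ oscillates by at most $\gamma/4$ on intervals of length $2\ell_0$. By \eqref{E0},
\begin{equation}\label{short}
\frac{3\gamma}4\int W^2\le\int\phi(t,a)W(t)\dd t\qquad\text{if }|I|\le2\ell_0 .
\end{equation}
In particular, such an excursion contains a point with $\phi(t,a)>0$ if it is an upper one, and a point with $\phi(t,a)<0$ if it is a lower one.

\emph{Step 1: long excursions, and excursions on which $R$ is large.} There are at most $|\{V>a\}|/\ell_0$ upper excursions longer than $\ell_0$ at level $a$. They contribute at most $\|V\|_1/\ell_0\le C\delta$ to $\int N$.

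An upper excursion with $|I|\le\ell_0$ and $\sup_IR>\gamma/2$ lies in one of the intervals $K=[i\ell_0,(i+2)\ell_0]\cap[0,T]$, and $R\ge\gamma/4$ on this $K$. Exclude the countably many local minimum values of $V$. At any other level $a$, two upper excursions in $K$ are separated by a lower one. By \eqref{short}, distinct upper excursions in $K$ then meet distinct components of $\{t\in K:-k(t)/R(t)>a\}$. By Banach's indicatrix theorem, the integral over $a>0$ of the number of these components is at most
\[
\max_K|k/R|+\int_K|(k/R)'|\le C\delta .
\]
If $\min R>0$, this argument applies to every $K$ and proves that $\|V'\|_1\le C\delta$.

It remains to count the family $\mathcal F$ of upper excursions at levels $a\ge0$ with $|I|\le\ell_0$ and $R\le\gamma/2$ on $I$. Define the continuous function $q(t):=\phi(t,V_+(t))$. On $I\in\mathcal F$ we have $\phi(\cdot,a)=q+RW$, so \eqref{short} gives
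\begin{equation}\label{Wq}
\|W\|_2\le\frac4\gamma\|q_+\|_{L^2(I)},\qquad I\in\mathcal F .
\end{equation}

\emph{Step 2: $V_+$ has one peak on each interval where $q>0$.} Let $J_1,J_2,\dots$ be the components of the open set $\{q>0\}\setminus\ell_0\mathbb Z$. We claim that
\begin{equation}\label{qc}
V_+(t)\ge\min\{V_+(t'),V_+(t'')\}\qquad\text{whenever }t'\le t\le t''\text{ lie in }\bar J_i .
\end{equation}
Otherwise there are $t',t''\in J_i$ such that $a_*:=\min_{[t',t'']}V_+$ is smaller than $V_+(t')$ and $V_+(t'')$. For $a>a_*$ close to $a_*$ there is then a lower excursion at level $a$ inside $(t',t'')$. On it $a_*\le V_+<a$, so
\[
\phi(\cdot,a)\ge\min_{[t',t'']}q-\|R\|_\infty(a-a_*)>0 .
\]
This contradicts \eqref{short}.

Let $t_i$ be a maximum point of $V_+$ on $\bar J_i$. By \eqref{qc}, an upper excursion at a level $a\ge0$ that meets $J_i$ contains $t_i$.

\emph{Step 3: a pointwise bound for $q$.} To each $J_i$ we assign an interval $\tilde J_i\supset J_i$ of length $\ell_i$, a level $a_i\ge0$, and a number $d_i\ge\int_{\tilde J_i}(|R'|+C_0)V_+$ such that
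\begin{equation}\label{base}
|\phi(t,\min\{V_+(t),a_i\})|\le2d_i,\qquad t\in\tilde J_i .
\end{equation}
At most $2n_0$ of the $J_i$ have an endpoint in $\ell_0\mathbb Z$. For these take $\tilde J_i:=[0,T]$, $a_i:=0$, and $d_i:=\|k\|_\infty+\int_0^T(|R'|+C_0)V_+$.

For any other $J_i$, the function $q$ vanishes at both endpoints. Name them $e_0,e_1$ so that $V_+(e_0)\le V_+(e_1)$, and take
\[
\tilde J_i:=J_i,\qquad a_i:=V_+(e_1),\qquad d_i:=\int_{J_i}\big[|k'|+(|R'|+C_0)V_+\big].
\]
If $t\in\bar J_i$ and $0\le a\le\min\{V_+(t),a_i\}$, then $V_+\ge a$ between $t$ and $e_1$ by \eqref{qc}. Therefore
\begin{equation}\label{osc}
|\phi(t,a)-\phi(e_1,a)|\le d_i .
\end{equation}
For $t=e_0$ this gives $|\phi(e_1,V_+(e_0))|\le d_i$. The function $\phi(e_1,\cdot)$ is affine and vanishes at $a_i$, so it is bounded by $d_i$ on $[V_+(e_0),a_i]$. By \eqref{qc}, this interval contains $\min\{V_+(t),a_i\}$ for every $t\in J_i$. A second use of \eqref{osc} proves \eqref{base}.

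Put $S_i:=(V-a_i)_+$ on $\tilde J_i$. Using \eqref{base}, $R\ge-\mu$ and $R'\in L^2$, we conclude that
\begin{equation}\label{sums}
0<q\le2d_i+\mu S_i\ \text{ on }J_i,\qquad\sum_id_i\le C\delta,\qquad\sum_i\ell_i\le C .
\end{equation}

\emph{Step 4: an integral bound for $q$.} Let $s>0$. Each component $I$ of $\{S_i>s\}$ is an upper excursion at level $a_i+s$. Put $\mu_I:=(-\inf_IR)_+\le\mu$. On $I$ we have $\phi(\cdot,a_i+s)\le2d_i+\mu_Is$ by \eqref{base}, and $C_0\|W\|_1\le d_i$. So the common right-hand side of \eqref{E0} and \eqref{E1} is at most $(3d_i+\mu_Is)\int W$, and \eqref{E0} gives
\begin{equation}\label{tail}
\int W^2\le(Cd_i+cs)\int W
\end{equation}
with $c=\mu/\gamma$.

If \eqref{E1} holds too, then \eqref{tail} is true with $c=\mu/(\gamma+\mu/2)$. For $\mu_I=0$ this already follows from \eqref{E0}. For $\mu_I>0$ we have $R\le-\mu_I+\osc_IR$ on $I$, so that
\[
\Big(\gamma+\frac{\mu_I}2\Big)\int W^2\le(3d_i+\mu_Is)\int W+\frac12\osc_IR\int W^2 .
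\]
The last term is at most $Cd_i\int W$, by \eqref{tail} with $c=\mu/\gamma$ and because $s\osc_IR\le\int_I|R'|V\le d_i$. The claim follows since $x\mapsto x/(\gamma+x/2)$ is increasing.

In either case we sum \eqref{tail} over the components and apply Lemma \ref{Lspike} to $S_i$. In view of \eqref{sums},
\begin{equation}\label{qloc}
\|q\|_{L^2(I\cap J_i)}\le Cd_i\,h^{1/2}\psi(h/\ell_i)\qquad\text{for every interval $I$ with }|I|\le h .
\end{equation}
The number $\theta:=1/(1+\beta)=(2+2c)/(2+3c)$ equals $\theta_0$ for the first value of $c$ and $\theta_1$ for the second.

\emph{Step 5: summation over lengths.} Let $\mathcal F_h$ consist of the members of $\mathcal F$ of length at most $h$. Let $\mathcal S_h$ be the set of pairs $(t,a)$ such that $t$ lies in a member of $\mathcal F_h$ at level $a$. This set is measurable: the length of the excursion through $t$ at level $a$, and the supremum of $R$ on it, are lower semicontinuous in $(t,a)$. Let $N_{\mathcal F}(a)$ count the members of $\mathcal F$ at level $a$. The identity $1=|I|\int_{|I|}^\infty h^{-2}\dd h$ and Tonelli's theorem give
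\begin{equation}\label{count}
\int_0^\infty N_{\mathcal F}(a)\dd a=\int_0^\infty|\mathcal S_h|\,\frac{\mathrm dh}{h^2}.
\end{equation}

The upper excursion through $t$ at level $a$ is the increasing union of those through $t$ at higher levels. Hence, among the members of $\mathcal F_h$ through a given point, there is one of lowest level. These lowest members are pairwise disjoint or equal, and $|\mathcal S_h|$ is at most the sum of $\int W$ over them. For each of them $W\le Mh$, so by \eqref{Wq}, Step 2 and \eqref{qloc},
\[
\int W\le\min\Big\{Mh^2,\ \frac4\gamma h^{1/2}\sum_{i:\,t_i\in I}\|q\|_{L^2(I\cap J_i)}\Big\}\le Ch\sum_{i:\,t_i\in I}\min\{h,\ d_i\psi(h/\ell_i)\}.
\]
Each $t_i$ lies in at most one of these intervals. We insert the resulting bound into \eqref{count}, substitute $h=\ell_ix$, and use \eqref{sums}. For every $\varepsilon\in(0,1]$ this yields
\[
\int_0^\infty N_{\mathcal F}\dd a\le C\sum_i\int_0^\infty\min\{\ell_ix,\ d_i\psi(x)\}\frac{\mathrm dx}x\le C\Big(\varepsilon+\delta\int_\varepsilon^1x^{-1-\beta}\dd x+\delta\Big).
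\]
Take $\varepsilon=\delta^\theta$. If $\mu>0$, the right-hand side is at most $C\delta^\theta$, because $1-\theta\beta=\theta$. If $\mu=0$, then $\beta=0$ and it is at most $C\delta\log(e/\delta)$. Together with Step 1 this proves the proposition. All constants can be chosen uniformly for $\gamma$ in a compact subset of $(0,\infty)$.
\end{proof}

\end{document}
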